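\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\title{How much can cancellation help in perturbed inertial primal-dual dynamics? A sharp threshold for sampled perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the perturbed inertial primal-dual dynamic of He, Hu and Fang with damping $\alpha/t$, $\alpha>3$, and extrapolation $t/2$. Its objective error, constraint violation and squared velocity are $\cO(1/t^2)$ if $\int^{\infty}t\|\epsilon(t)\|dt<\infty$. We ask how far a given perturbation can exceed this condition on account of its signs or oscillation. For perturbations that are constant between consecutive integers, we prove that the three estimates can hold on all convex problems only if
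\[\int_T^{2T}t\|\epsilon(t)\|\,dt=\cO\Big(\frac{\log T}{\log\log T}\Big),\]
and that no function of smaller order can replace the right-hand side. If the integral is not $\cO(\log T)$, the objective and constraint rates both fail on some problem. For scalar perturbations whose integral is not $o(\log^3T)$, one fixed problem suffices, and only the initial condition depends on the perturbation. All our counterexample problems are infinite-dimensional and have Lipschitz gradients.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Throughout, $f$ is a convex $C^1$ function on a real Hilbert space $\cH_1$, $A$ is a bounded linear operator from $\cH_1$ to a real Hilbert space $\cH_2$, and $A^T$ is its adjoint. For the problem
\begin{equation}\label{prob}
\min_x f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
He, Hu and Fang \cite{HHF} studied a family of perturbed inertial primal-dual dynamics. We work with the member
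\begin{equation}\label{dyn}
\begin{cases}
\ddot x+\frac{\alpha}{t}\dot x=-\nabla f(x)-A^T(\lambda+\delta t\dot\lambda)-\sigma A^T(Ax-b)+\epsilon(t),\\[2pt]
\ddot\lambda+\frac{\alpha}{t}\dot\lambda=A(x+\delta t\dot x)-b,
\end{cases}
\end{equation}
where $t\ge t_0>0$, $\alpha,\delta>0$ and $\sigma\ge0$. Several of their time-scaled dynamics reduce to it (Remark \ref{rem:scaling}). Solutions have locally absolutely continuous derivatives and satisfy \eqref{dyn} almost everywhere. We write
\[\mathcal L^\sigma(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}+\tfrac\sigma2\|Ax-b\|^2\]
and consider only problems for which $\mathcal L^\sigma$ has a saddle point $(x^*,\lambda^*)$.

Let $\alpha>3$ and $\delta=1/2$. By \cite[Corollary 2.4 and Table 2]{HHF}, the condition
\begin{equation}\label{int}
\int_{t_0}^{\infty}t\|\epsilon(t)\|\,dt<\infty
\end{equation}
guarantees that every global solution satisfies
\begin{equation}\label{rates}
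|f(x(t))-f(x^*)|+\|Ax(t)-b\|+\|\dot x(t)\|^2=\cO(1/t^2).
\end{equation}
The proof bounds the work done by $\epsilon$ with the Cauchy--Schwarz inequality, so it ignores all cancellation. One might expect a perturbation with alternating or random signs to be allowed to be much larger. We determine how much larger it can be.

Let $\epsilon$ take values in a separable real Hilbert space $\cG$. A \emph{problem over $\cG$} is a problem \eqref{prob} together with a linear isometry $\cG\to\cH_1$, through which $\epsilon$ enters \eqref{dyn}. For $\cG=\R$ this means that the perturbation acts along a fixed unit vector. We call $\epsilon$
\begin{itemize}
\item \emph{sampled} if it is constant on $[k,k+1)\cap[t_0,\infty)$ for each integer $k$;
\item \emph{harmless} if \eqref{rates} holds for every global solution of every problem over $\cG$.
\end{itemize}
A sampled perturbation is the continuous-time counterpart of a sequence of errors in an algorithm. Put
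\[m_\rho(T)=\int_T^{2T}t^\rho\|\epsilon(t)\|\,dt,\qquad \Lambda(T)=\frac{\log T}{\log\log T}.\]
Our main result is that, for $\alpha>3$ and $\delta=1/2$, every harmless sampled perturbation satisfies $m_1(T)=\cO(\Lambda(T))$, and that $\Lambda$ is optimal. Thus cancellation can gain an unbounded factor over \eqref{int} on all convex problems at once, but no sampled pattern of signs or directions gains a power of $t$.

\subsection{Related works}

\subsubsection{Perturbed inertial dynamics}
For unconstrained problems, condition \eqref{int} appears in Attouch et al. \cite{ACPR}. Weighted integrability conditions were also obtained for $\alpha\le3$ \cite{ACR}, for slower damping \cite{BM}, under geometric assumptions \cite{SDR} and with Hessian-driven damping \cite{AFK}. Schmidt et al. \cite{SLB} gave a discrete analogue. These conditions are sufficient ones. In the opposite direction, Devolder et al. \cite{DGN} showed that fast methods must accumulate the errors of a worst-case inexact oracle. There the errors are part of the hard instance. Here the whole perturbation is prescribed, and only the problem and the initial condition may be chosen. We do not know of an earlier necessary condition of this kind on the size of an arbitrary sampled perturbation.

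\subsubsection{Inertial primal-dual dynamics}
The unperturbed system \eqref{dyn} is due to Zeng et al. \cite{ZLC}. Bo\c t and Nguyen \cite{BN} proved $\cO(1/t^2)$ objective and constraint rates and weak convergence. Hulett and Nguyen \cite{HN} added time scaling, and He et al. \cite{HHXF} obtained $o(1/t^2)$ rates without a Lipschitz gradient. The strongest evidence in favour of cancellation is a recent theorem of Bo\c t and Schindler \cite{BS}. For Lipschitz $\nabla f$ and white noise of intensity $t^{-p}$, it gives \eqref{rates} almost surely when $p>3/2$, whereas \eqref{int} needs $p>2$. We compare this with our results in Remark \ref{rem:noise}.

\subsubsection{Counterexamples by interpolation}
We prescribe a trajectory and then fit a convex function to it. The interpolation theorem comes from Taylor et al. \cite{THG} for finite sets and from Azagra, Le Gruyer and Mudarra \cite{AM,ALM} for arbitrary sets. Goujaud et al. \cite{GTD} used this strategy to build cycles of the heavy-ball method. Siegel and Wojtowytsch \cite{SW} built slow trajectories from widely separated scales. Our harmless perturbation is an alternating sum of Riesz products, a classical source of $L^1$ counterexamples; see \cite{Lat} for general bounds on such sums. We also use a standard Littlewood--Paley estimate.

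\subsection{Organisation}
Section 2 derives the lower bounds from a finite-horizon proposition and constructs the harmless perturbations. Section 3 describes what remains open. The Appendix proves the proposition and the lemmas.

\section{Main results}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha,\delta,\sigma,t_0$. A \emph{model problem} is a problem over $\cG$, on separable spaces, with
\[b=0,\qquad\|A\|\le1,\qquad\min_{\cH_1}f=f(0)=0,\qquad\nabla f\ \text{$L$-Lipschitz},\]
where $L$ is the constant in the next proposition. For such a problem $(0,0)$ is a saddle point, and $f(x)$ is both the objective error and the Lagrangian gap. Every initial condition generates a unique global solution.

\begin{proposition}\label{prop}
Let $\alpha,\delta>0$ and $\sigma\ge0$. There are constants $c,C,L,N_0$ with the following property. Let $T=2^N$ with $N\ge N_0$, and let $\epsilon$ be sampled with $\mu:=\int_T^{2T}\|\epsilon\|>0$. For each of (i) and (ii) there are a model problem, a solution with initial data of norm at most $C$, a time $t\in[t_0,3T]$ and a number $Z>0$ such that:
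\begin{itemize}
\item[(i)] $T\mu\le CZ\log(2+Z)\log T$ and $t^2f(x(t))\ge cZ^2(T/t)^2$. If $\alpha>1$ and $\delta=1/2$, then also $t^2\|Ax(t)\|\ge cZ$.
\item[(ii)] $T\mu\le C(1+Z)^3\Lambda(T)$ and $t^2\big(f(x(t))+\|\dot x(t)\|^2\big)\ge cZ^2$.
\end{itemize}
If $\epsilon$ ranges over a countable family, the problem in (i) can be taken from a list of $N+5$ problems that depends on the family but not on its member $\epsilon$.
\end{proposition}

The proof is in Appendix \ref{app:prop}. To combine different horizons, take model problems $(f_j,A_j)$ with isometries $\iota_j$, and weights $\kappa_j>0$ with $\sum_j\kappa_j^2=1$. On the orthogonal sums of their spaces put
\[f(x)=\sum_j\kappa_j^2f_j(x_j/\kappa_j),\qquad A=\bigoplus_jA_j,\qquad\iota e=(\kappa_j\iota_je)_j.\]
This is again a model problem. Let $z_j=(x_j,\lambda_j)$ be solutions of the individual problems for the same $\epsilon$, with uniformly bounded initial data. The initial data of $(\kappa_jz_j)_j$ are square-summable. By uniqueness in each block, the solution of the sum with these data is $(x,\lambda)=(\kappa_jz_j)_j$. Hence
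\begin{equation}\label{sum}
f(x(t))\ge\kappa_j^2f_j(x_j(t)),\qquad\|Ax(t)\|\ge\kappa_j\|A_jx_j(t)\|,\qquad\|\dot x(t)\|\ge\kappa_j\|\dot x_j(t)\|.
\end{equation}
Every interval $[T,2T]$ is covered by two consecutive intervals $[2^N,2^{N+1}]$. Therefore the hypotheses on $m_\rho$ below also hold along powers of $2$.

\subsection{Case $\alpha>3$, $\delta=1/2$: the exact threshold}

\begin{theorem}\label{th:nec}
Let $\alpha>3$, $\delta=1/2$, $\sigma\ge0$, and let $\epsilon$ be sampled with $\limsup_{T\to\infty}m_1(T)/\Lambda(T)=\infty$. Then some model problem has a solution with
\[\limsup_{t\to\infty}t^2\big(f(x(t))-f(x^*)+\|\dot x(t)\|^2\big)=\infty.\]
In particular, every harmless sampled perturbation satisfies $m_1(T)=\cO(\Lambda(T))$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop}(ii) along powers of $2$ for which $T\mu/\Lambda(T)\to\infty$. The resulting numbers $Z_j$ tend to infinity, and after passing to a subsequence $Z_j\ge2^j$ for $j\ge1$. Form the sum with $\kappa_j=2^{-j/2}$. By \eqref{sum}, the continuous function $t^2(f(x)+\|\dot x\|^2)$ takes a value at least $c2^j$ for every $j$.
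\end{proof}

Next we show that $\Lambda$ is optimal. Let $N\ge4$ be even and put $\ell=N^N$. The only \emph{retained interval} of level $0$ is $[0,\ell)$. Split each retained interval of level $j<N$ into $N$ equal children, and retain the first, the third, and so on, at level $j+1$. Let $S_j$ be the union of the retained intervals of level $j$. Define
\begin{equation}\label{Pi}
\pi_j=\frac{2^j}{\ell}\mathbf 1_{S_j},\qquad\Pi_N=\sum_{j=0}^{N-1}(-1)^j(\pi_{j+1}-\pi_j).
\end{equation}
Each $\pi_j$ is a probability density that is constant between consecutive integers, and $\|\pi_{j+1}-\pi_j\|_{L^1}=1$. The set $S_j\setminus S_{j+1}$ has measure $2^{-j-1}\ell$, and on it $\ell|\Pi_N|=|1-4(-2)^j|/3\ge2^j$. Thus
\begin{equation}\label{Pinorm}
\int\Pi_N=0,\qquad N/2\le\int|\Pi_N|\le N.
\end{equation}
Lemma \ref{lem:orth} shows that, against a trajectory driven by a convex potential, $\Pi_N$ does no more work than a function of bounded $L^1$ norm could.

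\begin{theorem}\label{th:sharp}
Let $\alpha>3$, $\delta=1/2$, $\sigma\ge0$, and let $\phi$ be a positive function with $\phi(T)=o(\Lambda(T))$. There is a harmless sampled $\epsilon:[t_0,\infty)\to\R$ with $\limsup_{T\to\infty}m_1(T)/\phi(T)=\infty$. For this $\epsilon, all global solutions of all problems over $\R$ are bounded.
\end{theorem}

\begin{proof}
If $T=N^{N+1}$, then $\Lambda(T)/N\to1$ as $N\to\infty$. So we can choose increasing even integers $N_j\ge4$, $j\ge1$, such that $T_j=N_j^{N_j+1}\ge t_0$ and $2^{-j}N_j/\phi(T_j)\to\infty$. The intervals $[T_j,2T_j)$ are disjoint, and each consists of $N_j$ periods of length $\ell_j=N_j^{N_j}$. On a period with left endpoint $\tau$ put
\[\epsilon(t)=\frac{2^{-j}}{N_jT_j}\Pi_{N_j}(t-\tau),\]
and put $\epsilon=0$ elsewhere. By \eqref{Pinorm}, $m_1(T_j)\ge2^{-j-1}N_j$, which gives the required growth. On each period $\epsilon$ has mean zero and $L^1$ norm at most $2^{-j}/T_j$.

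Let $z=(x,\lambda)$ be a global solution of any problem over $\R$. Put $z^*=(x^*,\lambda^*)$ and $F(x)=\mathcal L^\sigma(x,\lambda^*)-f(x^*)\ge0$. The energy of \cite{HHF} is
\[\mathcal E(t)=t^2F(x)+\tfrac12\|2(z-z^*)+t\dot z\|^2+(\alpha-3)\|z-z^*\|^2.\]
Differentiating and using the convexity of $F$ gives
\begin{align}
\dot{\mathcal E}&=(3-\alpha)t\|\dot z\|^2+2t\big(F(x)-\ip{\nabla F(x)}{x-x^*}\big)+\ip{2t(x-x^*)+t^2\dot x}{\epsilon}\notag\\
&\le\ip{2t(x-x^*)+t^2\dot x}{\epsilon}.\label{energy}
\end{align}
The dual equation shows that
\[k_0=t\dot\lambda+(\alpha-1)(\lambda-\lambda^*)-\tfrac12t^2(Ax-b)\]
is constant, a known identity (see, e.g., \cite[(9)]{BS}). Fix $t_1>t_0$ and let $R=1+\|k_0\|+\max_{[t_0,t_1]}\sqrt{\mathcal E}$. On $[t_0,t_1]$,
\begin{equation}\label{apriori}
t^2F(x)\le R^2,\qquad\|z-z^*\|+t\|\dot z\|+t^2\|Ax-b\|\le CR.
\end{equation}

Consider a period $I=[\tau,\tau+\ell_j]\subset[t_0,t_1]$. For $s,t\in I$, convexity gives $\ip{\nabla F(x(t))}{x(s)-x(t)}\le F(x(s))\le R^2/T_j^2$. Substitute
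\[\nabla F(x)=\epsilon-\ddot x-\tfrac\alpha t\dot x-A^T\big(\lambda-\lambda^*+\tfrac t2\dot\lambda\big).\]
By \eqref{apriori}, the last two terms contribute at most $CR^2/T_j^2$ in absolute value; for the last one use $\|A(x(s)-x(t))\|\le CR/T_j^2$. With $v=CR/T_j$ for a large enough $C$, we obtain
\[\|\dot x\|\le v,\qquad\ip{\ddot x(t)}{x(t)-x(s)}\le v^2+v|t-s|\,|\epsilon(t)|,\qquad\int_I|\epsilon|\le v.\]
Lemma \ref{lem:orth} yields $\tau^2|\int_I\ip{\dot x}{\epsilon}|\le C2^{-j}R/N_j$. The vector
\[2t(x(t)-x^*)-2\tau(x(\tau)-x^*)+(t^2-\tau^2)\dot x(t)\]
has norm at most $CR\ell_j$ on $I$. Since $\int_I\epsilon=0$ and $\ell_j/T_j=1/N_j$, the right-hand side of \eqref{energy} has integral at most $C2^{-j}R/N_j$ over $I$.

The interval $[t_0,t_1]$ contains at most one incomplete period, and by \eqref{apriori} it contributes at most $CR$. Summing over all periods gives $\mathcal E(t_1)\le\mathcal E(t_0)+CR$. The same bound holds at all earlier times, because $R$ is nondecreasing in $t_1$. Hence
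\[R\le1+\|k_0\|+\sqrt{\mathcal E(t_0)+CR},\]
so $R$ is bounded independently of $t_1$. Boundedness and \eqref{rates} now follow from \eqref{apriori} and the definition of $F$.
\end{proof}

\begin{remark}
Take $\phi\equiv1$ in Theorem \ref{th:sharp}. Then $\epsilon$ is harmless but $|\epsilon|$ is not. Indeed, for $f=0$, $A=0$, $b=0$ and zero initial velocity, the perturbation $|\epsilon|$ gives $\dot x(2T)\ge2^{-\alpha}\int_T^{2T}|\epsilon|$. So no condition on the function $\|\epsilon(\cdot)\|$ alone characterizes the harmless perturbations.
\end{remark}

\begin{remark}\label{rem:scaling}
Theorem 2.2 of \cite{HHF} uses constant damping $\alpha$, constant extrapolation $\delta>1/\alpha$ and scaling $\beta(t)=\beta_0e^{t/\delta}$. In the time variable $2\delta\sqrt{\beta(t)}$ it becomes \eqref{dyn} with parameters $(1+2\alpha\delta,\frac12)$. Theorem 2.11 of \cite{HHF} uses $\beta(t)=\beta_0t^{1/\delta-2}$. In the time variable $2\delta t\sqrt{\beta(t)}$ it becomes \eqref{dyn} with parameters $(1+2\delta(\alpha-1),\frac12)$. In both cases the new damping parameter exceeds $3$ and the new perturbation is $\epsilon/\beta$. Theorems \ref{th:nec} and \ref{th:sharp} therefore apply to both, with $\epsilon/\beta$ sampled in the new time.
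\end{remark}

\subsection{Case $\alpha>0$, $\delta>0$: the objective and the constraint}

In Theorem \ref{th:nec} it may be only the velocity estimate that fails. A slightly larger perturbation destroys the other estimates.

\begin{theorem}\label{th:obj}
Let $\alpha,\delta>0$, $\sigma\ge0$, and let $\epsilon$ be sampled.
\begin{itemize}
\item[(i)] If $\limsup m_1(T)/\log T=\infty$, then some model problem has a solution with
\[\limsup_{t\to\infty}t^2\big(f(x(t))-f(x^*)\big)=\infty.\]
If $\alpha>1$ and $\delta=1/2$, the same solution satisfies $\limsup t^2\|Ax(t)-b\|=\infty$.
\item[(ii)] If $0\le\rho<1$ and $\limsup m_\rho(T)/\log^2T=\infty$, then some model problem has a solution with
\[\limsup_{t\to\infty}t^{2\rho}\big(f(x(t))-f(x^*)\big)=\infty.\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $\rho=1$ in case (i). Apply Proposition \ref{prop}(i) along powers of $2$ for which the ratio in the hypothesis tends to infinity. Let $Y=T^{\rho-1}Z$. Since $t\le3T$,
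\[t^{2\rho}f(x(t))\ge cY^2,\qquad m_\rho(T)\le CY\log(2+T^{1-\rho}Y)\log T.\]
In both cases the second inequality forces $Y\to\infty$. Pass to a subsequence with $Y_j\ge2^j$ and use \eqref{sum} with $\kappa_j=2^{-j/2}$.
\end{proof}

\begin{remark}
For $\alpha\le3$ and $\delta=3/(2\alpha)$, \cite[Corollary 2.2]{HHF} gives the rate $\cO(t^{-2\alpha/3})$ when $\int^\infty t^{\alpha/3}\|\epsilon\|<\infty$. By Theorem \ref{th:obj}, a sampled perturbation that preserves this objective rate on all problems has $m_{\alpha/3}(T)=\cO(\log^2T)$. It therefore satisfies $\int^\infty t^{\rho}\|\epsilon\|<\infty$ for every $\rho<\alpha/3$.
\end{remark}

\begin{remark}
Let $\alpha>3$, $\delta=1/2$, and let $\epsilon$ be sampled with $\|\epsilon(t)\|\asymp t^{-p}$, $1<p<2$. By \eqref{energy}, $\dot{\mathcal E}\le t\|\epsilon\|\sqrt{2\mathcal E}$, so the Lagrangian gap is always $\cO(t^{-2(p-1)})$. Theorem \ref{th:obj}(ii) excludes every larger exponent. The worst-case exponent is thus $2(p-1)$ for each such $\epsilon$, whatever its signs or directions.
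\end{remark}

\subsection{Case of a fixed problem}

So far the problem has depended on the perturbation. For scalar perturbations this dependence can be removed at the cost of further logarithms.

\begin{theorem}\label{th:univ}
Let $\alpha>1$, $\delta=1/2$, $\sigma\ge0$. There is one model problem over $\R$ with the following property. For every sampled $\epsilon:[t_0,\infty)\to\R$ with $\limsup m_1(T)/\log^3T>0$, some solution satisfies
\[\limsup_{t\to\infty}t^2\big(f(x(t))-f(x^*)\big)=\limsup_{t\to\infty}t^2\|Ax(t)-b\|=\infty.\]
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the countable family of sampled perturbations with rational values and bounded support. For each $N\ge N_0\ge2$ take the $N+5$ problems that Proposition \ref{prop} assigns to $\mathcal F$. Give each of them the weight $\kappa_N=\kappa/(N\log N)$, where $\kappa$ is chosen so that $\sum_N(N+5)\kappa_N^2=1$. The required problem is the sum of all these.

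Let $\epsilon$ be as in the statement. There is $c'>0$ with $T\mu\ge2c'N^3$ for infinitely many $T=2^N$. For such a $T$ choose $\epsilon'\in\mathcal F$ close to $\epsilon$ uniformly on $[t_0,3T]$. Proposition \ref{prop}(i), applied to $\epsilon'$, gives $c'N^2\le CZ\log(2+Z)$. Hence $Z\ge N^{3/2}$ for large $N$.

Keep the initial data and replace $\epsilon'$ by $\epsilon$. By Gronwall's inequality, the changes in $f(x)$ and $Ax$ on $[t_0,3T]$ tend to zero with $\sup_{[t_0,3T]}|\epsilon-\epsilon'|$. This is uniform over model problems and over initial data of norm at most $C$. So, if $\epsilon'$ was chosen close enough, one of the $N+5$ problems has a solution for $\epsilon$ with $t^2f(x(t))\ge cN^3$ and $t^2\|Ax(t)\|\ge cN^{3/2}$ at some time. Use these solutions in their blocks and zero initial data in all other blocks. Since $\kappa_NN^{3/2}\to\infty$, \eqref{sum} completes the proof.
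\end{proof}

\begin{remark}\label{rem:noise}
Let $\epsilon=\pm(k+1)^{-p}$ on $[k,k+1)$, with $3/2<p<2$. White noise of this intensity preserves the rates almost surely from a given initial condition \cite{BS}. On the problem of Theorem \ref{th:univ}, every choice of the signs has an initial condition from which both rates fail. That initial condition depends on the whole sign sequence. Thus an almost sure theorem for random signs cannot hold for all initial conditions simultaneously.
\end{remark}

\subsection{Summary of results}

Table \ref{tab} collects the results. The first row is from \cite{HHF}, and the others concern sampled perturbations.

\begin{table}[ht]
\centering\small
\caption{Size of the perturbation and its effect on \eqref{dyn}}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Parameters & Perturbation & Conclusion\\\hline
$\alpha>3$, $\delta=\frac12$ & every $\epsilon$ with $\int^\infty t\|\epsilon\|<\infty$ & harmless\\\hline
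$\alpha>3$, $\delta=\frac12$ & some $\epsilon$ with $m_1\ne\cO(\phi)$, given $\phi=o(\Lambda)$ & harmless\\\hline
$\alpha>3$, $\delta=\frac12$ & every $\epsilon$ with $m_1\ne\cO(\Lambda)$ & not harmless\\\hline
$\alpha>1$, $\delta=\frac12$ & every $\epsilon$ with $m_1\ne\cO(\log T)$ & objective and constraint rates can fail\\\hline
$\alpha>1$, $\delta=\frac12$ & every scalar $\epsilon$ with $m_1\ne o(\log^3T)$ & both can fail on one fixed problem\\\hline
$\alpha,\delta>0$ & every $\epsilon$ with $m_\rho\ne\cO(\log^2T)$, $0\le\rho<1$ & objective rate $t^{-2\rho}$ can fail\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

For $\alpha>3$ and $\delta=1/2$, the best general bound on the dyadic masses $m_1(T)$ of a harmless sampled perturbation has order $\log T/\log\log T$. The weight $t$ in the hypothesis of \cite{HHF} is therefore the right power for each sampled perturbation individually. For $\alpha<3$ the same is true of the weight $t^{\alpha/3}$, but we have not found the exact logarithmic factor. Our counterexamples are infinite-dimensional, and those for the constraint use an operator with non-closed range. Fixed finite dimension, and the damping $\alpha/t^r$ with $0<r<1$, are not covered.

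\appendix
\section{Some auxiliary results}

We write $a(t)=\alpha/t$ and $\|x\|_Q^2=\ip{Qx}{x}$.

\subsection{Realizing a prescribed force}

The next lemma adds a rapidly oscillating component, a \emph{clock}, to a given curve. The clock keeps different points of the trajectory apart, so that one convex function can exert a prescribed time-dependent force $P$. It also stores the energy $v^2$ extracted by that force.

\begin{lemma}\label{lem:real}
There is an absolute constant $\theta>0$ with the following property. Let $\mathcal X$ be a Hilbert space and $Q$ a self-adjoint operator on it with $0\le Q\le I$. On $[t_0,t_1]$ let $x$ be a $C^1$ curve and $P$ a Lipschitz curve in $\mathcal X$, and let $v>0$ be a $C^3$ function. Suppose that for some $K\ge1$:
\begin{itemize}
\item[(a)] $|v^{(i)}|\le Kv$ for $i\le3$, $\ \int_{t_0}^tav^2\le Kv(t)^2$, $\ \|P\|+\|\dot P\|\le Kv$, and $|\ip{\dot P(s)}{\dot x(t)}|\le Kv(t)^2$ for $|s-t|\le1$;
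\item[(b)] $\psi(t):=\int_{t_0}^t\big(\ip{P}{\dot x}-(v^2)'-av^2\big)$ satisfies $|\psi|\le\theta v^2$;
\item[(c)] for all $s,t$, and also with $(x(s),v(s))$ replaced by $(0,0)$,
\[\ip{P(t)}{x(s)-x(t)}\le\tfrac14\|x(s)-x(t)\|_Q^2+\theta\big(v(s)^2+v(t)^2\big).\]
\end{itemize}
Then there are a separable Hilbert space $\mathcal K$, a curve $\chi$ in $\mathcal K$ with $\|\chi\|+\|\dot\chi\|\le3v$, and a convex $f$ on $\mathcal X\oplus\mathcal K$ with $\min f=f(0)=0$, such that
\[\nabla f(x,\chi)=(Qx+P,\,-\ddot\chi-a\dot\chi),\qquad f(x,\chi)\ge v^2/4\qquad\text{on }[t_0,t_1].\]
The gradient of $f$ is Lipschitz with a constant depending only on $K,\alpha,t_0$.

One $f$ serves countably many triples $(x,P,v)$ with the same $Q$ and $K$, provided that (c) also holds when $s$ and $t$ refer to different triples.
\end{lemma}

\begin{proof}
In this proof constants may depend on $K$, but not on the large number $\omega_0\ge K$. Let $\mathcal K$ be the complex $L^2$ space of the uniform probability measure on $[\omega_0,2\omega_0]$, regarded as a real Hilbert space, with variable $\omega$. Put
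\[\chi(t)=\omega^{-1}v(t)e^{i\omega t},\qquad P_\chi=-\ddot\chi-a\dot\chi-\omega^2\chi=-\omega^{-1}\big(\ddot v+a\dot v+i\omega(2\dot v+av)\big)e^{i\omega t}.\]
Then $\|\chi\|+\|\dot\chi\|\le3v$, $\|P_\chi\|\le Cv$, $\|\dot P_\chi\|\le C\omega_0v$, and
\[\ip{P_\chi}{\dot\chi}=-(v^2)'-av^2-\frac{\dot v(\ddot v+a\dot v)}{2\omega_0^2}.\]
Let $X=(x,\chi)$, $\hat P=(P,P_\chi)$ and $\hat Q=Q\oplus\omega^2$. The function
\[\hat\psi(t)=\psi(t)-\frac1{2\omega_0^2}\Big(\frac{\dot v(t)^2}2+\int_{t_0}^ta\dot v^2\Big)\]
is a primitive of $\ip{\hat P}{\dot X}$, and $|\hat\psi|\le2\theta v^2$ for large $\omega_0$. At $X(t)$ we prescribe the value $\frac12\|X(t)\|_{\hat Q}^2+\hat\psi(t)$ and the gradient $G(t)=\hat QX(t)+\hat P(t)$. At the origin we prescribe zero value and zero gradient.

There is an absolute $c_0\in(0,1]$ with $1-\int_1^2\cos(r\xi)\,d\xi\ge c_0\min\{1,r^2\}$ for all real $r$. Take $\theta=c_0/24$. Expanding the square gives
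\begin{equation}\label{sep}
d^2:=\|\omega(\chi(s)-\chi(t))\|^2\ge c_0\min\{1,\omega_0^2|s-t|^2\}\big(v(s)^2+v(t)^2\big).
\end{equation}
In particular the prescribed points are distinct. Put $D^2=\|X(s)-X(t)\|_{\hat Q}^2=\|x(s)-x(t)\|_Q^2+d^2$. The prescribed value at $X(s)$ exceeds the prescribed linearization from $X(t)$ by $\frac12D^2+\mathcal R$, where
\[\mathcal R=\hat\psi(s)-\hat\psi(t)-\ip{\hat P(t)}{X(s)-X(t)}=\int_t^s\ip{\hat P(r)-\hat P(t)}{\dot X(r)}\,dr.\]
We claim that, for large $\omega_0$,
\begin{equation}\label{claim}
\mathcal R\ge-D^2/4,\qquad\|\hat P(s)-\hat P(t)\|\le Cd.
\end{equation}

{\bf Case $|s-t|\ge1/\omega_0$.} Here $v(s)^2+v(t)^2\le d^2/c_0$, which gives the second bound. By (c),
\[\mathcal R\ge-\tfrac14\|x(s)-x(t)\|_Q^2-3\theta\big(v(s)^2+v(t)^2\big)-Cv(t)d/\omega_0.\]
Each of the last two terms is at most $d^2/8$ in absolute value. The same argument applies if one of the points is the origin, with $v=\hat\psi=0$ and $\hat P=0$ there.

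{\bf Case $|s-t|<1/\omega_0$.} Between $s$ and $t$ the function $v$ varies by a factor of at most $e$. By (a), the integral formula for $\mathcal R$, and \eqref{sep},
\[|\mathcal R|\le C\omega_0v(t)^2|s-t|^2\le Cd^2/\omega_0,\qquad\|\hat P(s)-\hat P(t)\|\le C\omega_0v(t)|s-t|\le Cd.\]

This proves \eqref{claim}. Hence $\frac12D^2+\mathcal R\ge\frac14D^2$ and $\|G(s)-G(t)\|\le(2\omega_0+C)D$, so Lemma \ref{lem:ext} provides $f$. Moreover $f(X)\ge(\frac12-2\theta)v^2\ge v^2/4$.

For countably many triples, place their clocks in mutually orthogonal copies of $\mathcal K$. Points of different curves then have $d^2=v(s)^2+v(t)^2$, and the first case applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

We split the perturbation among $n$ oscillators with different time scales. We steer them so that the sum of their additional velocities points along $\epsilon$, and the clock collects the resulting work. Dyadic scales give $n\asymp\log T$. To reach $n\asymp\Lambda(T)$ we use sparser scales. These need larger steering forces, and extra coordinates are then required to preserve convexity.

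A parameter $\eta\in(0,1]$ is fixed at the end of Step 5. Until then all constants are independent of $\eta$. We always assume that $T$ is large.

\medskip\noindent{\bf Step 1: quadratic problems.}
Let $h\in\{1,2,4,\dots,8T\}$. Put $A_h=1/(Th)$ if $\alpha>1$ and $\delta=1/2$, and $A_h=0$ otherwise. For a curve $y$ define
\[\lambda_y(t)=\frac{A_h}{2}t^{1-\alpha}\int_{t_0}^ts^\alpha y(s)\,ds,\qquad D_hy=\ddot y+a\dot y+(h^{-2}+\sigma A_h^2)y+A_h(\lambda_y+\delta t\dot\lambda_y).\]
Then $t\dot\lambda_y+(\alpha-1)\lambda_y=\frac12A_ht^2y$. Differentiating gives the dual equation
\begin{equation}\label{dual}
\ddot\lambda_y+a\dot\lambda_y=A_h(y+\delta t\dot y).
\end{equation}
Say that $y$ has \emph{size $R$} up to time $t$ if $(s/T)^2\|y(s)\|\le hR$ on $[t_0,t]$. In that case
\begin{equation}\label{lam}
\|\lambda_y(t)\|+t\|\dot\lambda_y(t)\|\le CTR.
\end{equation}
From \eqref{dual} we obtain
\begin{align*}
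\ip{D_hy}{\dot y}={}&\frac d{dt}\Big[\tfrac12\|\dot y\|^2+\tfrac12(h^{-2}+\sigma A_h^2)\|y\|^2+\tfrac12\|\dot\lambda_y\|^2+A_h\ip{\lambda_y}{y}\Big]\\
&+a\big(\|\dot y\|^2+\|\dot\lambda_y\|^2\big)-2A_h\ip{\dot\lambda_y}{y}.
\end{align*}
Suppose that $y$ vanishes on $[t_0,T]$ and that $y,\hat y$ have sizes $R,\hat R$ up to $t\in[T,3T]$. Polarizing the last identity and using \eqref{lam} gives
\begin{equation}\label{green}
\int_T^t\big(\ip{D_hy}{\dot{\hat y}}+\ip{D_h\hat y}{\dot y}\big)=\ip{\dot y(t)}{\dot{\hat y}(t)}+2\int_T^ta\ip{\dot y}{\dot{\hat y}}+\cO(R\hat R).
\end{equation}

Consider the model problem on $\cG$ with $f(y)=\|y\|^2/(2h^2)$ and $A=A_hI$. Let $y_h$ be its primal trajectory with zero initial data, so that $D_hy_h=\epsilon$. Put
\[M_0=\max_h\max_{t\in[t_0,3T]}(t/T)^2\|y_h(t)\|/h>0.\]
On $[T/2,3T]$ we have $\|y_h\|\le4hM_0$ and, by \eqref{lam}, $\|\ddot y_h+a\dot y_h-\epsilon\|\le CM_0/h$. We claim that on this interval
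\begin{equation}\label{vel}
\|\epsilon\|+\|\dot y_1\|\le CM_0,\qquad\|\dot y_{2h}-\dot y_h\|\le CM_0\quad(h\le4T).
\end{equation}
On $[k,k+1)$, where $\epsilon$ has a constant value $\epsilon_k$, the curve $y_1$ is a quadratic polynomial with second derivative $\epsilon_k$, up to a remainder of $C^1$ norm at most $C(M_0+\sup\|\dot y_1\|/T)$. The derivatives of a quadratic polynomial on a unit interval are bounded by a multiple of its supremum. So $\|\epsilon_k\|+\sup\|\dot y_1\|\le C(M_0+\sup\|\dot y_1\|/T)$, which gives the first bound.

The difference $y=y_{2h}-y_h$ satisfies $\|y\|\le ChM_0$ and $\|\ddot y+a\dot y\|\le CM_0/h$. On any interval of length $l=h/(16\alpha+4)$ we have $\sup\|\dot y\|\le2\sup\|y\|/l+l\sup\|\ddot y\|$. Since $la\le1/2$, the second bound follows.

\medskip\noindent{\bf Step 2: scales and amplitudes.}
For (i) take $q=2$ and $M=M_0$. For (ii) let $q$ be the largest power of $2$ not exceeding $(\log T)^{1/6}$, and take
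\[M=\max\Big\{M_0,\ \max_h\max_{[T/2,3T]}\|\dot y_h\|\Big\}.\]
Put $h_g=\min\{q^g,8T\}$ and let $n$ be the first index with $h_n=8T$. Then $n\asymp\log T$ in (i) and $n\asymp\Lambda(T)$ in (ii). In both cases, on $[T/2,3T]$,
\begin{equation}\label{vel2}
\|\dot y_{h_1}\|\le CM,\qquad\|\dot y_{h_{g+1}}-\dot y_{h_g}\|\le CM.
\end{equation}
Define $V_k$ and $B_k$ for the integers $k\in[T,2T]$ by
\[V_T=\frac\eta T,\qquad V_{k+1}^2=V_k^2+\frac{B_k\|\epsilon_k\|}{n},\qquad
B_k=\begin{cases}\eta\min\{V_k,V_k^2/M\}&\text{in (i)},\\ \eta\min\{V_T,V_T^2/M\}&\text{in (ii)}.\end{cases}\]
We work on $[t_0,2T+1]$. Let $V(t)=V_k$ and $B(t)=B_k$ on $[k,k+1)$, extended as constants to the left of $T$ and to the right endpoint. Both functions are nondecreasing. For small $\eta$, \eqref{vel} and the definitions give
\begin{equation}\label{amp}
V_{k+1}\le2V_k,\qquad B_{k+1}\le4B_k,\qquad B\le\eta V,\qquad B(M+B)\le2\eta V^2.
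\end{equation}

Fix a smooth probability density $\varphi$ with compact support in $(\frac14,\frac34)$, and put $\varphi_h=h^{-1}\varphi(\cdot/h)$. Choose unit vectors $e_k\in\cG$ with $\ip{\epsilon_k}{e_k}=\|\epsilon_k\|$. For $1\le g\le n$ define
\[w_0(t)=\sum_{k=T}^{2T-1}B_k\varphi(t-k)e_k,\qquad w_g=w_0*\varphi_{h_g},\qquad\tilde y_g(t)=\int_{t_0}^t(w_{g-1}-w_g).\]
These functions vanish before $T$, and $w_n$ vanishes up to $3T$. Hence $\sum_g\dot{\tilde y}_g=w_0$ on our interval. The convolutions use only past values of $w_0$. Also $\tilde y_g$ is the convolution of $w_0$ with a function bounded by $1$ and supported in $[0,h_g]$. Therefore
\begin{equation}\label{wb}
\|w_g^{(i)}\|\le CBh_g^{-i}\quad(0\le i\le2),\qquad\|\tilde y_g\|\le CBh_g.
\end{equation}

\medskip\noindent{\bf Step 3: the curve.}
The space $\mathcal X$ is the orthogonal sum of the following blocks. On each of them $Q$ and $A$ are scalar.

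\emph{Forced blocks.} For $1\le g\le n$ take a copy of $\cG$ with $Q=h_g^{-2}$ and $A=A_{h_g}$, and put
\[x_g=n^{-1/2}(y_{h_g}+\tilde y_g),\qquad P_g=-n^{-1/2}D_{h_g}\tilde y_g.\]
The isometry from $\cG$ is $e\mapsto n^{-1/2}(e,\dots,e)$, into these blocks. By \eqref{dual}, \eqref{lam}, \eqref{vel2} and \eqref{wb}, for $t\ge T/2$,
\begin{equation}\label{Pg}
\|\sqrt nP_g+\dot w_{g-1}\|\le\frac{CB}{h_g},\qquad\sqrt n\|\dot P_g\|\le\frac{CB}{h_{g-1}^2},\qquad\sqrt n\|\dot x_g\|\le Cg(M+B).
\end{equation}

\emph{Source block.} This block sustains the clock until time $T$. Let $U$ be the even power series solution of
\[U''+(\alpha/s+\eta^2s)U'+U/9=0,\qquad U(0)=1.\]
It is entire, and its derivatives on $[0,3]$ are bounded uniformly in $\eta$. We have
\[-U'(s)=\tfrac19\int_0^s(r/s)^\alpha e^{\eta^2(r^2-s^2)/2}U(r)\,dr.\]
As long as $U>0$ this gives $0\le-U'\le s/9$. Hence $\frac12\le U\le1$ and $-U'(s)\asymp s$ on $[0,3]$. Take a copy of $\R$ with $Q=(3T)^{-2}$ and $A=0$, and put
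\[u(t)=U(t/T),\qquad P_u=\eta^2t\dot u/T^2.\]

\emph{Probe block.} This block turns the stored energy into a constraint violation. Take a copy of $\R$ with $Q=1$ and $A=A_1$, and put
\[y_*(t)=\eta V_{2T}\varphi(t-2T),\qquad P_*=-D_1y_*.\]
Then $|y_*|+|\dot y_*|+|P_*|+|\dot P_*|\le C\eta V$.

\emph{Turning blocks, used only in (ii).} Here $B$ is constant. For $0\le g<n$ put $\varsigma_g=h_g\|\dot w_g\|/B\le C$. Let $d=\lceil n/q^2\rceil$, and let $\mathcal J$ be the set of positive multiples of $d$ not exceeding $n-3$. Then $|\mathcal J|\le q^2$, and $q^6\le h_j\le T/2$ for $j\in\mathcal J$. For such $j$ define
\[\nu_j=1+\frac{q^5}{n}\sum_{g=0}^{j-1}\varsigma_g^2,\qquad\vartheta_j(t)=\frac1{h_j}\int_{t_0}^t\nu_j.\]
Since $\nu_j+|\dot\nu_j|\le Cq^5$, we have $\dot\vartheta_j+|\ddot\vartheta_j|\le C$.

Let $I$ be an interval of length $h_j$. For $1\le g<j$, the restriction of $w_g$ to $I$ depends only on $w_0$ on one interval of length $2h_j$. Also $\sum_g|\widehat{\varphi'}(h_g\xi)|^2\le C$, because $|\widehat{\varphi'}(\xi)|\le C\min\{|\xi|,|\xi|^{-1}\}$. Plancherel's theorem gives $\sum_{g<j}\int_I\varsigma_g^2\le Ch_j$. As $q^5/n\to0$, the mean of $\nu_j$ over $I$ is at most $2$. Since $\nu_j\ge1$, it follows that
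\begin{equation}\label{angle}
\tfrac12\le|\vartheta_j(r)-\vartheta_j(t)|\le2\qquad\text{whenever }h_j/2\le|r-t|\le h_j.
\end{equation}

Let $\gamma(\vartheta)$ be the function $\omega\mapsto e^{i\vartheta\omega}$ in the complex $L^2$ space of the standard Gaussian measure, regarded as a real space. The curve $\gamma$ has bounded derivatives, and
\[\ip{\gamma'(\vartheta)}{\gamma(\vartheta+r)}=k(r):=re^{-r^2/2}.\]
Fix a smooth $\zeta:\R\to[0,1]$ that vanishes on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$. For each $j\in\mathcal J$ take a copy of this space with $Q=A=0$, and put
\[\xi_j(t)=\frac Bq\int_{t_0}^t\zeta(r/T)\gamma(\vartheta_j(r))\,dr,\qquad P_{\xi_j}=-\ddot\xi_j-a\dot\xi_j.\]
These vanish before $T/4$, and $\|\dot\xi_j\|+\|P_{\xi_j}\|+\|\dot P_{\xi_j}\|\le CB/q$. Moreover $P_{\xi_j}=-\frac Bq\zeta(t/T)\dot\vartheta_j\gamma'(\vartheta_j)+\cO(B/(qT))$, so
\[\ip{P_{\xi_j}(t)}{\xi_j(s)-\xi_j(t)}\le\frac{B^2}{q^2}\Big(C-\zeta(t/T)\frac{\nu_j(t)}{h_j}\int_t^s\zeta(r/T)\,k\big(\vartheta_j(r)-\vartheta_j(t)\big)\,dr\Big).\]
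The integral is nonnegative for either order of $s$ and $t$. By \eqref{angle} it is at least $ch_j$ if $t\ge T$ and $|s-t|\ge h_j$. Thus
\begin{equation}\label{margin}
\ip{P_{\xi_j}(t)}{\xi_j(s)-\xi_j(t)}\le\frac{B^2}{q^2}\big(C-c\,\nu_j(t)\mathbf 1_{\{t\ge T,\ |s-t|\ge h_j\}}\big).
\end{equation}

Let $x$ and $P$ collect all the blocks. Let $\lambda$ collect the multipliers $\lambda_y$ of the forced blocks and of the probe block. By construction the dual equation of \eqref{dyn} holds with $b=0$, and
\begin{equation}\label{primal}
\ddot x+a\dot x+Qx+P+A^T(\lambda+\delta t\dot\lambda)+\sigma A^TAx=\epsilon.
\end{equation}

\medskip\noindent{\bf Step 4: conditions (a) and (b) of Lemma \ref{lem:real}.}
Define $v>0$ by
\[v(t)^2=t^{-\alpha}\int_0^ts^\alpha H(s)\,ds,\qquad H=P_u\dot u+\frac1n\sum_{k=T}^{2T-1}B_k\|\epsilon_k\|\varphi(\cdot-k).\]
Then $(v^2)'+av^2=H=P_u\dot u+\frac1n\ip{\epsilon}{w_0}$. Since $P_u\dot u\asymp\eta^2t^3/T^6$,
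\begin{equation}\label{vsize}
v\asymp\eta t^2/T^3\ \text{ on }[t_0,T],\qquad v\asymp V\ \text{ on }[T/4,2T+1].
\end{equation}
In particular $\int_{t_0}^tav^2\le Cv(t)^2$. For $i\le2$ we have $|(P_u\dot u)^{(i)}|\le C\eta^2t^{3-i}/T^6$, and $B_k\|\epsilon_k\|\le CV_k^2$. So $|H^{(i)}|\le Cv^2$ for $i\le2$, and therefore $|v^{(i)}|\le Cv$ for $i\le3$.

The remaining bounds in (a) are checked block by block. For the source block, use $|P_u|\le C\eta^2t^2/T^4$, $|\dot P_u|\le C\eta^2t/T^4$ and $|\dot u|\le Ct/T^2$. For the probe and turning blocks, use the bounds in Step 3 and $|\mathcal J|\le q^2$. For the forced blocks, \eqref{Pg} gives $\sum_g(\|P_g\|^2+\|\dot P_g\|^2)\le CB^2$ and, for $|s-t|\le1$,
\[\sum_g\|\dot P_g(s)\|\,\|\dot x_g(t)\|\le CB(t)\big(M+B(t)\big)\sum_g\frac{g}{h_{g-1}^2}\le CV(t)^2.\]
As $P_g$ vanishes before $T$, \eqref{vsize} shows that (a) holds with $K=C$.

For (b), put $\hat y_g=y_{h_g}+\frac12\tilde y_g$. Since $D_{h_g}y_{h_g}=\epsilon$ and $\sum_g\dot{\tilde y}_g=w_0$,
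\[\sum_g\ip{P_g}{\dot x_g}-\frac1n\ip{\epsilon}{w_0}=-\frac1n\sum_g\Big(\ip{D_{h_g}\tilde y_g}{\dot{\hat y}_g}+\ip{D_{h_g}\hat y_g}{\dot{\tilde y}_g}\Big).\]
Summation by parts and \eqref{vel2} give
\[\Big|\sum_g\ip{\dot{\tilde y}_g}{\dot y_{h_g}}\Big|=\Big|\ip{w_0}{\dot y_{h_1}}+\sum_{g=1}^{n-1}\ip{w_g}{\dot y_{h_{g+1}}-\dot y_{h_g}}\Big|\le CnBM.\]
The curves $\tilde y_g$ and $\hat y_g$ have sizes $CB$ and $C(M+B)$. By \eqref{green}, the forced blocks therefore contribute $\cO(B(M+B))$ to $\psi$. The probe block contributes $\cO(\eta^2V^2)$, again by \eqref{green}. The turning blocks contribute
\[-\sum_j\Big(\tfrac12\|\dot\xi_j(t)\|^2+\int_{T/4}^ta\|\dot\xi_j\|^2\Big)=\cO(B^2).\]
The source term cancels exactly, so $\psi=0$ before $T/4$. By \eqref{amp} and \eqref{vsize}, $|\psi|\le C\eta v^2$.

\medskip\noindent{\bf Step 5: condition (c).}
Let $\Delta=x(s)-x(t)$, or $\Delta=-x(t)$ for the comparison with the origin. We show that
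\begin{equation}\label{goal}
\ip{P(t)}{\Delta}\le\tfrac14\|\Delta\|_Q^2+C\eta v(t)^2.
\end{equation}
In (i) we have $h_g\|\dot w_{g-1}\|\le CB$. Hence, by \eqref{Pg} and \eqref{vsize},
\begin{equation}\label{small}
\sum_gh_g^2\|P_g\|^2+9T^2P_u^2+P_*^2\le C\eta^2v^2.
\end{equation}
Young's inequality gives \eqref{goal}, in fact for every $\Delta\in\mathcal X$.

In (ii), \eqref{small} holds with $P_g+n^{-1/2}\dot w_{g-1}$ in place of $P_g$. This part of the force contributes at most $\frac18\|\Delta\|_Q^2+C\eta^2v^2$. It remains to bound the turning blocks together with the terms
\[\Sigma_g=n^{-1/2}\|\dot w_{g-1}(t)\|\,\|\Delta_g\|,\qquad1\le g\le n.\]
For $t<T$ all $\Sigma_g$ vanish. The turning blocks then contribute nothing before $T/4$ and at most $CB^2$ afterwards. So let $t\ge T$. Let $j$ be the largest element of $\mathcal J$ with $h_j\le|s-t|$, or $j=0$ if there is none. For the origin use $s=t_0$ in this definition and in \eqref{margin}; this is legitimate because the turning blocks vanish at $t_0$, and it gives $j=\max\mathcal J$. By Young's inequality,
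\[\Sigma_g\le\frac{\|\Delta_g\|^2}{8h_g^2}+\frac{2q^2B^2}{n}\varsigma_{g-1}(t)^2.\]
The first terms add up to at most $\frac18\|\Delta\|_Q^2$. We split the indices into three ranges.
\begin{itemize}
\item For $g\le j$, the second terms add up to at most $2B^2\nu_j(t)/q^3$. As $q$ is large, the negative term in \eqref{margin} absorbs them. The positive terms in \eqref{margin} add up to at most $CB^2$.
\item For $j<g\le j+d+2$, the second terms add up to at most $Cq^2B^2(d+2)/n\le CB^2$.
\item If there is an index $g>j+d+2$, then $j+d\in\mathcal J$. By maximality of $j$, we are not comparing with the origin, and $|s-t|<h_{j+d}\le T/2$. The definition of $M$ in (ii) gives $\|\Delta_g\|\le Cn^{-1/2}(M+B)h_{j+d}$. We bound these $\Sigma_g$ directly, by
\[\sum_{g>j+d+2}\Sigma_g\le CB(M+B)\sum_{g>j+d+2}\frac{h_{j+d}}{h_{g-1}}\le CB(M+B).\]
\end{itemize}
By \eqref{amp} this proves \eqref{goal}. Now fix $\eta$ so small that \eqref{amp}, (b) and (c) hold.

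\medskip\noindent{\bf Step 6: conclusion.}
Apply Lemma \ref{lem:real}, and extend $A$ by zero on the clock space. By \eqref{primal} we obtain a model problem and a solution of \eqref{dyn} with initial data of norm at most $C$. At the time $t\in(2T,2T+1)$ at which $y_*$ is largest, its objective value is at least $cV_{2T}^2$ and its constraint violation is at least $cA_1V_{2T}$.

Put $Z=T\max\{M,V_{2T}\}$. If $V_{2T}\ge M$, this solution has the lower bounds required in (i) or (ii). Otherwise take the quadratic problem and the time at which $M$ is attained. If $M=M_0$, then $t^2f=\frac12Z^2(T/t)^2$, and $t^2\|A_hy_h\|=Z$ when $A_h\ne0$. If $M>M_0$, which occurs only in (ii), then $t\|\dot y_h(t)\|\ge Z/2$.

It remains to bound $\mu=\sum_{k=T}^{2T-1}\|\epsilon_k\|$. In (i), \eqref{amp} gives
\[V_{k+1}-V_k\ge\frac{\eta\|\epsilon_k\|}{3n}\min\Big\{1,\frac{V_k}M\Big\},\qquad\text{hence}\qquad\int_{V_k}^{V_{k+1}}\max\Big\{1,\frac Mr\Big\}dr\ge\frac{\eta\|\epsilon_k\|}{6n}.\]
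Summing over $k$ yields $\eta\mu/(6n)\le V_{2T}+M\log^+(M/V_T)$. Thus $T\mu\le CZ\log(2+Z)\log T$. In (ii) we have $V_{2T}^2\ge B\mu/n$ and $B\ge c/(T(1+TM))$. Thus $T\mu\le Cn(1+Z)^3$, with $n\le C\Lambda(T)$.

Finally, in (i) the space $\mathcal X$, the operators $Q,A$ and the isometry do not depend on $\epsilon$, and \eqref{goal} holds for all $\Delta$. By the last part of Lemma \ref{lem:real}, one problem contains the curves built for a whole countable family. Together with the $N+4$ quadratic problems, it forms the required list. \qed

\subsection{Technical lemmas}

\begin{lemma}[\cite{AM,ALM}]\label{lem:ext}
Let $S$ be a nonempty subset of a real Hilbert space $\cH$, and let $f_0:S\to\R$, $G:S\to\cH$ and $L>0$ satisfy
\[f_0(y)\ge f_0(x)+\ip{G(x)}{y-x}+\frac1{2L}\|G(y)-G(x)\|^2\qquad(x,y\in S).\]
Then there is a convex $f:\cH\to\R$ with $L$-Lipschitz gradient such that $f=f_0$ and $\nabla f=G$ on $S$.
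\end{lemma}

\begin{lemma}\label{lem:orth}
Let $N\ge4$ be even, $\ell=N^N$, and let $\Pi_N$ be given by \eqref{Pi}. Let $x$ be a Hilbert-valued curve on $[0,\ell]$ with absolutely continuous derivative and $\|\dot x\|\le v$. Suppose that there is $p\ge0$ with $\int_0^\ell p\le v$ such that
\[\ip{\ddot x(t)}{x(t)-x(s)}\le v^2+v|t-s|\,p(t)\qquad\text{for a.e. }t\text{ and all }s.\]
Then $\|\int_0^\ell\Pi_N\dot x\|\le Cv$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $u_I$ denote the mean of $\dot x$ over an interval $I$. For $s$ in the closure of $I$, the function
\[\beta_s(t)=v^2+v|I|p(t)-\ip{\ddot x(t)}{x(t)-x(s)}\]
is nonnegative on $I$. Integration by parts gives $\int_I\beta_s\le5v^2|I|$. Since $\beta_s-\beta_{s'}=\ip{\ddot x}{x(s)-x(s')}$, we get
\begin{equation}\label{TV}
\int_I|\ip{\ddot x}{u_J}|\le10v^2\,\frac{|I|}{|J|}\qquad\text{for all intervals }J\subset I.
\end{equation}

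Let $I_0=[0,\ell)$, and let $I_{j+1}$ be a uniformly random retained child of $I_j$. Put $u_j=u_{I_j}$ and
\[d_j=\E[u_{j+1}\mid I_j]-u_j=\frac1{|I_j|}\int_{I_j}r_j\dot x,\]
where $r_j=1$ on the retained children of $I_j$ and $r_j=-1$ on the others. Since $\E u_j=\int\pi_j\dot x$,
\begin{equation}\label{mean}
\int_0^\ell\Pi_N\dot x=\E\sum_{j=0}^{N-1}(-1)^jd_j.
\end{equation}
The function $r_j$ has a primitive that vanishes at both ends of $I_j$ and is bounded by $|I_j|/N$. So for every vector $y$,
\begin{equation}\label{dj}
|\ip{d_j}{y}|\le\frac1N\int_{I_j}|\ip{\ddot x}{y}|.
\end{equation}

By \eqref{TV} and \eqref{dj}, $|\ip{d_j}{u_j}|\le10v^2/N$. Jensen's inequality then gives
\[\E\|u_{j+1}\|^2\ge\E\|u_j+d_j\|^2\ge\E\|u_j\|^2+\E\|d_j\|^2-20v^2/N.\]
Summing over $j$ yields $\sum_j\E\|d_j\|^2\le21v^2$.

Now let $i<j$. The vector $d_i$ is an average of $\pm u_J$ over the children $J$ of $I_i$. Hence \eqref{TV} gives $\int_{I_i}|\ip{\ddot x}{d_i}|\le10Nv^2$. Given $I_i$, the interval $I_j$ is uniform among $(N/2)^{j-i}$ disjoint subintervals of $I_i$. By \eqref{dj},
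\[\E|\ip{d_i}{d_j}|\le10v^2(2/N)^{j-i}.\]
These bounds sum over $i<j$ to at most $40v^2$. Therefore $\E\|\sum_j(-1)^jd_j\|^2\le101v^2$, and \eqref{mean} completes the proof.
\end{proof}

\end{document}
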